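\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\gap}{gap}
\newcommand{\amin}{a_{\min}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\OPT}{\mathrm{OPT}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Tilted clocks to approximate covering integer programs:\\
beyond $\ell_1$-sparsity, with an exact hardness threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study covering integer programs $\min\{C\bullet x : Ax\ge a,\ x\in\mathbb Z_{\ge0}^n\}$. Chen, Harris \& Srinivasan gave an approximation ratio of $1+\gamma+O(\ln(1+\sqrt\gamma))$, where $\gamma=\ln(\Delta_1+1)/\amin$ and $\Delta_1$ is the largest column sum of $A$. We replace $\gamma$ by a column norm $\nu$, which is never larger than $\gamma+O(1/\amin)$ and can tend to zero while $\gamma$ tends to infinity. Our ratio is $\alpha(\nu)$, the root $\alpha>1$ of $\alpha-1-\ln\alpha=\nu$. In particular, we get bounds in terms of the $\ell_p$-norms of the columns for every $p$. The rounding takes linear time, can be derandomized in polynomial time, and has a version in which each variable pays only for its own column.

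Both the function $\alpha$ and the norm $\nu$ are optimal. For every $g>0$, it is NP-hard to beat $\alpha(g)$ on instances with $\nu,\gamma\le g$. This closes the gap between $1+\Omega(\gamma)$ and $1+O(\sqrt\gamma)$ left by the earlier work. Moreover, for every prescribed profile of column entries, the worst integrality gap is $\Theta(1+\nu)$.
\end{abstract}

\section{Introduction}

A \emph{covering integer program} (CIP) asks for a vector $x\in\mathbb Z_{\ge0}^n$ of least cost $C\bullet x$ such that
$$
\sum_i A_{ki}x_i\ge a_k\qquad\text{for }k=1,\dots,m.
$$
Here $C\ge0$ and $a_k>0$, and the rows are scaled so that $A_{ki}\in[0,1]$. We assume that $A$ has no zero row or column, and we write $\OPT$ for the optimal cost. Set cover is the case where $A_{ki}\in\{0,1\}$ and $a_k=1$. Sometimes one adds \emph{multiplicity constraints} $x_i\le d_i$; a solution \emph{$\epsilon$-respects} them if $x_i\le\lceil(1+\epsilon)d_i\rceil$. Our instances have no such constraints unless we say so.

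We are interested in approximation ratios that depend on the shape of the columns, and not on $m$ or $n$. Three parameters have been used for this purpose:
$$
\Delta_0=\max_i|\{k:A_{ki}>0\}|,\qquad \Delta_1=\max_i\sum_kA_{ki},\qquad \amin=\min_ka_k .
$$
For set cover, the greedy algorithm has ratio $1+\ln\Delta_0$~\cite{chvatal}, and it is NP-hard to improve on this by more than $O(\ln\ln\Delta_0)$~\cite{feige,trevisan}. For general coefficients and demands, the strongest results round a solution $\hat x$ of the \emph{basic LP}, in which $x$ ranges over $\mathbb R_{\ge0}^n$. Independent rounding~\cite{RT87} gives a ratio governed by $(\log m)/\amin$. Srinivasan~\cite{Srin06} replaced $m$ by $\Delta_0$, and Kolliopoulos \& Young~\cite{KY05} extended this to multiplicity constraints.

Chen, Harris \& Srinivasan~\cite{CHS} then replaced $\Delta_0$ by $\Delta_1$. Let
$$
\gamma=\frac{\ln(\Delta_1+1)}{\amin}.
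$$
After a preprocessing step that ensures $\Delta_1,\amin\ge1$, their main theorem rounds $\hat x$, in expected linear time, to a feasible $x$ with
\begin{equation}\label{eq:chs}
\bE[x_i]\le\hat x_i\bigl(1+\gamma+10\ln(1+\sqrt\gamma)\bigr),\qquad
x_i\le\Bigl\lceil\hat x_i\cdot\frac{2\gamma}{\ln(1+\gamma)}\Bigr\rceil .
\end{equation}
They can also $\epsilon$-respect multiplicities with ratio $1+\epsilon+4\gamma/\epsilon$, for $\epsilon\le 1$. Chekuri \& Quanrud~\cite{cq} used rounding with alteration to obtain the ratio $\gamma+\ln\gamma+O(1)$ for large $\gamma$, and they derandomized their algorithm. To our knowledge these are the best published bounds of this type. On the negative side, \cite{CHS} shows that a ratio depending only on $\gamma$ must be at least $\gamma/(1-e^{-\gamma})$ unless $P=NP$.

These results leave two questions. First, is the $\ell_1$-norm the right measure of a column, or is a much weaker one enough? Second, what is the best possible ratio? For small $\gamma$, the known bounds $1+\Omega(\gamma)$ and $1+O(\sqrt\gamma)$ do not even agree in the exponent.

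\subsection{Our contributions}

Let $\xi_1,\xi_2,\dots$ be independent exponential random variables of mean one. We define a norm on vectors $b$, and the corresponding parameters of a CIP, by
$$
\|b\|_*=\Bigl(\bE\bigl[\max_k\,(b_k\xi_k)^2\bigr]\Bigr)^{1/2},\qquad
\nu_i=\Bigl\|\Bigl(\frac{A_{1i}}{a_1},\dots,\frac{A_{mi}}{a_m}\Bigr)\Bigr\|_*,\qquad
\nu=\max_i\nu_i .
$$
If $b_1\ge b_2\ge\dots\ge0$, then $\|b\|_*$ is within a factor $4$ of $\max_jb_j\ln(j+1)$ (Proposition~\ref{prop:profile}).

Let $\phi(t)=t-1-\ln t$ for $t\ge1$, and let $\alpha$ be the inverse function of $\phi$. Thus
$$
\alpha(g)=1+\sqrt{2g}+O(g)\quad\text{as }g\to0,\qquad\quad
\alpha(g)=g+\ln g+1+o(1)\quad\text{as }g\to\infty .
$$
Our main result is the following.

\begin{theorem}\label{thm:main}
Given a solution $\hat x$ of the basic LP and a number $g\ge\nu$, a randomized linear-time algorithm finds $x\in\mathbb Z_{\ge0}^n$ with $Ax\ge a$ such that, for every $i$,
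$$
\bE[x_i]\le\alpha(g)\,\hat x_i,\qquad\qquad
x_i\le\Bigl\lceil\hat x_i\cdot\frac{\alpha(g)-1}{\ln\alpha(g)}\Bigr\rceil\quad\text{always}.
$$
Moreover, for every $\delta>0$, a deterministic algorithm has approximation ratio $(1+\delta)\alpha(\nu)$ and runs in time polynomial in the input size and $1/\delta$.
\end{theorem}

This improves on \eqref{eq:chs} and on~\cite{cq} in the following ways.
\begin{enumerate}
\item \emph{The column sums can be arbitrarily large.} Suppose that the $j$th largest entry of each column is $1/\log_2(j+1)$. Then $\gamma=\Theta((\log m)/\amin)$, whereas $\nu\le3/\amin$. For $\amin=\sqrt{\log m}$ the earlier ratios tend to infinity, and ours tends to one.

\item \emph{Any $\ell_p$-norm can be used.} For $p\ge1$ let $\Delta_p=\max_i\sum_kA_{ki}^p$, which is non-increasing in $p$. The theorem applies with
$$
g=\frac{\max\{p,\ln\Delta_p\}+1.24}{\amin}.
$$

\item \emph{Nothing is lost in terms of $\gamma$.} The theorem also applies with $g=\gamma+1.24/\amin$. This choice implies both bounds in \eqref{eq:chs}, and the ratio $\gamma+\ln\gamma+O(1)$ of~\cite{cq} (Appendix~\ref{app:compare}).
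\end{enumerate}

The randomized part of Theorem~\ref{thm:main} is a special case of a more local statement, in which the guarantee for a variable does not depend on any other column. Define
$$
h(u)=\frac{u}{1-e^{-u}}\quad\text{for }u>0,\qquad h(0)=1 .
$$

\begin{theorem}\label{thm:local}
Given a solution $\hat x$ of the basic LP and a number $\epsilon>0$, a randomized linear-time algorithm finds $x\in\mathbb Z_{\ge0}^n$ with $Ax\ge a$ such that, for every $i$,
$$
\bE[x_i]\le(1+\epsilon)\,h(\nu_i/\epsilon)\,\hat x_i\le(1+\epsilon)(1+\nu_i/\epsilon)\,\hat x_i,\qquad
x_i\le\lceil(1+\epsilon)\hat x_i\rceil\quad\text{always}.
$$
\end{theorem}

We complement these algorithms with three matching lower bounds.
\begin{enumerate}
\item For every $g>0$, any constant ratio below $\alpha(g)$ is NP-hard to achieve on instances with $\nu,\gamma\le g$ (Theorem~\ref{thm:hard}). So the approximation threshold of the class $\nu\le g$ is \emph{exactly} $\alpha(g)$. In the setting of~\cite{CHS}, the best ratio as a function of $\gamma$ is therefore $1+\Theta(\sqrt\gamma)$ for small $\gamma$, and $\gamma+\ln\gamma+\Theta(1)$ for large $\gamma$.

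\item Relative to the basic LP, the factor $(1+\epsilon)h(g/\epsilon)$ is best possible for $\epsilon$-respecting multiplicities on instances with $\nu\le g$, for all $\epsilon\le g/\ln\alpha(g)$ (Proposition~\ref{prop:gap}). For larger $\epsilon$ the answer is $\alpha(g)$.

\item If we allow all instances whose normalized columns are dominated by a given vector $b$ with entries in $[0,1]$, then the worst integrality gap is $\Theta(1+\|b\|_*)$ (Proposition~\ref{prop:norm}). So $\|\cdot\|_*$ cannot be replaced by an essentially weaker symmetric norm.
\end{enumerate}

These statements concern guarantees expressed through a single parameter. Further structure can still help. The greedy algorithm has a better second-order term for set cover, and discrepancy methods~\cite{BF81,GFL}, whose errors scale with the $\ell_1$- or $\ell_2$-norms of the columns, can do better when these norms are small. We do not address exact multiplicity constraints, or the multi-criteria results of~\cite{CHS}.

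\subsection{Outline}

Section~\ref{sec:round} describes the rounding algorithm and proves Theorem~\ref{thm:local}. Section~\ref{sec:params} deduces the randomized part of Theorem~\ref{thm:main} and bounds $\nu$ by more familiar parameters. Section~\ref{sec:derand} gives the deterministic algorithm, and Section~\ref{sec:lower} proves the lower bounds. Appendix~\ref{app:compare} derives \eqref{eq:chs} from Theorem~\ref{thm:main}, and Appendix~\ref{app:tech} collects some calculus.

\subsection{Notation}

We let $[t]=\{1,\dots,t\}$ and $t_+=\max\{t,0\}$. The indicator of a statement $\mathcal P$ is $[[\mathcal P]]$. Row $k$ of a matrix $M$ is $M_k$, and $\nnz(M)$ counts its non-zero entries. ``Linear time'' means $O(\nnz(A))$ operations on real numbers in the worst case, where evaluating $\exp$ or $\ln$, or drawing a uniform number from $[0,1]$, is one operation. The deterministic algorithm works in the usual bit model, with rational input.

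\section{The rounding algorithm}\label{sec:round}

The core of the algorithm, in Section~\ref{sec:frac}, rounds a vector in $(0,1)^n$ so that every row loses at most a fixed additive amount. Section~\ref{sec:general} applies this to the fractional part of $(1+\epsilon)\hat x$.

\subsection{The case when all entries are less than one}\label{sec:frac}

Fix a matrix $M\in\mathbb R_{\ge0}^{m\times n}$ and a vector $f\in(0,1)^n$. Each variable $i$ gets an independent \emph{clock} $\tau_i\ge0$ with distribution function
$$
F_i(u)=\frac{1-e^{-uf_i}}{1-e^{-u}}\quad\text{for }u>0,\qquad F_i(0)=f_i .
$$
This function is continuous on $[0,\infty)$ and tends to one. By Proposition~\ref{prop:calc}(b),
\begin{equation}\label{eq:density}
0\le F_i'(u)\,e^{uf_i}\le f_i\,h'(u)\qquad\text{for }u>0 .
\end{equation}
So $\tau_i$ equals zero with probability $f_i$, and has density $F_i'$ on $(0,\infty)$.

\begin{algorithm}[H]
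\begin{algorithmic}[1]
\Function{Clocks}{$f,M$}
\State Draw $\tau_i\sim F_i$ independently for $i\in[n]$, and set $z=0$
\For{$k=1,\dots,m$}
\State Let $S_k$ be the least $s\ge0$ with $\sum_iM_{ki}\,[[\tau_i\le sM_{ki}]]\ge M_k\bullet f-1$
\State Set $z_i=1$ for every $i$ with $M_{ki}>0$ and $\tau_i\le S_kM_{ki}$
\EndFor
\State \Return $z$
\EndFunction
\end{algorithmic}
\caption{The CLOCKS algorithm}
\end{algorithm}

The sum in line 4 is a right-continuous step function of $s$ that eventually equals $\sum_iM_{ki}$. Hence $S_k$ exists, and $M_k\bullet z\ge M_k\bullet f-1$ for all $k$, whatever the values of the clocks. It remains to bound the marginals of $z$.

\begin{theorem}\label{thm:clocks}
Let $W_i=\max_kM_{ki}\xi_k$. The output of \textup{CLOCKS} satisfies $\bE[z_i]\le f_i\,\bE[h(W_i)]$ for all $i$.
\end{theorem}

Here is the reason for the choice of $F_i$. For $v\ge0$, define
$$
Y_j(v)=\exp\bigl(v\,(f_j-[[\tau_j<v]])\bigr).
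$$
Then $Y_j(0)=1$, and for every $v>0$,
\begin{equation}\label{eq:tilt}
\bE[Y_j(v)]=e^{vf_j}\bigl(1-F_j(v)(1-e^{-v})\bigr)=1 .
\end{equation}
In other words, a Chernoff bound with tilt $v$ cannot distinguish the bit $[[\tau_j<v]]$ from the constant $f_j$. At time $s$, row $k$ reads clock $j$ at exactly the tilt $sM_{kj}$ that the Chernoff bound with parameter $s$ assigns to it. Hence $\Pr(S_k>s)\le e^{-s}$ for all $s$, however different the coefficients of the row may be. Variable $i$ is therefore read up to a time comparable with $W_i$, and \eqref{eq:density} turns this into a bound on $\bE[z_i]$.

Sharing one clock per variable among all constraints is the idea behind the exponential-clock rounding of set cover by Buchbinder, Naor \& Schwartz~\cite{BNS}. The factor $(1+\epsilon)h(\gamma/\epsilon)$ appears in~\cite{CHS} as the initial scaling, for one global tilt, with the cost of resampling added to it. The new ingredient here is a single clock that is correctly biased for all tilts at once.

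We organize the proof around a pessimistic estimator, which Section~\ref{sec:derand} will use again. Its product form follows Srinivasan's use of positive correlation in~\cite{Srin99}. For $J\subseteq[n]$, $u>0$ and $M_{ki}>0$, put $s=u/M_{ki}$ and
$$
\Phi^J_{ik}(u)=e^{-s+uf_i}\prod_{j\in J\setminus\{i\}}Y_j(sM_{kj}).
$$
Then define
$$
\Psi^J_i(u)=1-\prod_{k:\,M_{ki}>0}\bigl(1-\Phi^J_{ik}(u)\bigr)_+\quad\text{for }u>0,\qquad \Psi^J_i(0)=1 .
$$
For fixed $u$, the quantity $\Psi_i^J(u)$ lies in $[0,1]$ and depends only on the clocks in $J\setminus\{i\}$.

\begin{lemma}\label{lem:est}
For every $i\in[n]$ the following hold.
\begin{enumerate}
\item[(a)] If lines 3--6 of \textup{CLOCKS} are run from $z=0$ with any non-negative clock values, then $z_i\le\Psi_i^{[n]}(\tau_i)$.
\item[(b)] Fix the clocks in $J$, and let $j\notin J$. Let $\tau_j$ have any distribution such that $\bE[Y_j(v)]\le1$ for all $v\ge0$. Then $\bE[\Psi_i^{J\cup\{j\}}(u)]\le\Psi_i^J(u)$ for all $u\ge0$.
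\item[(c)] $\Psi_i^\emptyset(u)\le e^{uf_i}\Pr(W_i\ge u)$ for all $u\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We may assume that $z_i=1$ and $u=\tau_i>0$. Some row $k$ then has $M_{ki}>0$ and $s=u/M_{ki}\le S_k$. The inequality in line 4 fails at every time $s'\in[0,s)$. Taking $s'$ close enough to $s$ gives
$$
\sum_jM_{kj}\,[[\tau_j<sM_{kj}]]<M_k\bullet f-1 .
$$
Multiplying by $s$ and exponentiating, we get $e^{-s}\prod_{j\in[n]}Y_j(sM_{kj})>1$. The factor with $j=i$ is $Y_i(\tau_i)=e^{uf_i}$. So $\Phi_{ik}^{[n]}(u)>1$, and $\Psi_i^{[n]}(u)=1$.

(b) There is equality if $j=i$ or $u=0$. Otherwise, for each $k$ with $M_{ki}>0$, let
$$
Q_k=\bigl(1-\Phi^J_{ik}(u)\,Y_j(uM_{kj}/M_{ki})\bigr)_+ ,
$$
so that $\Psi_i^{J\cup\{j\}}(u)=1-\prod_kQ_k$. Since $Y_j(v)$ is non-decreasing in $\tau_j$, each $Q_k$ is a non-negative, non-increasing function of this one variable. Repeated use of Chebyshev's association inequality gives $\bE[\prod_kQ_k]\ge\prod_k\bE[Q_k]$. Jensen's inequality and the assumption on $\tau_j$ give $\bE[Q_k]\ge(1-\Phi_{ik}^J(u))_+$.

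(c) Both sides equal one at $u=0$. For $u>0$, consider
$$
R(c)=1-\prod_{k:\,M_{ki}>0}\bigl(1-c\,e^{-u/M_{ki}}\bigr)_+\qquad\text{for }c\ge0 .
$$
A product of non-negative, non-increasing convex functions is convex. So $R$ is concave with $R(0)=0$, and hence $R(c)\le cR(1)$ for $c\ge1$. Finally, $\Psi_i^\emptyset(u)=R(e^{uf_i})$ and $R(1)=\Pr(W_i\ge u)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clocks}]
By \eqref{eq:tilt}, we can apply Lemma~\ref{lem:est}(b) to each clock in turn. Together with part (c), this shows that $\bE[\Psi_i^{[n]}(u)]\le e^{uf_i}\Pr(W_i\ge u)$ for every fixed $u$. The random function $\Psi_i^{[n]}$ is independent of $\tau_i$. So part (a) and \eqref{eq:density} give
\begin{align*}
\bE[z_i]&\le f_i+\int_0^\infty F_i'(u)\,e^{uf_i}\Pr(W_i\ge u)\,du\\
&\le f_i\Bigl(h(0)+\int_0^\infty h'(u)\Pr(W_i\ge u)\,du\Bigr)=f_i\,\bE[h(W_i)].\qedhere
\end{align*}
\end{proof}

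\begin{proposition}\label{prop:time}
\textup{CLOCKS} can be implemented with $O(m+n+\nnz(M))$ operations.
\end{proposition}

\begin{proof}
To sample $\tau_i$, draw $T$ from the exponential distribution of rate $f_i$. Set $\tau_i=T$ with probability $F_i'(T)e^{Tf_i}/f_i$, and $\tau_i=0$ otherwise. This probability lies in $[0,1]$, by \eqref{eq:density} and because $h'\le1$. The result has density $F_i'$ on $(0,\infty)$, as required.

If $M_k\bullet f\le1$ then $S_k=0$. Otherwise $S_k$ is a weighted quantile of the numbers $\tau_i/M_{ki}$, with weights $M_{ki}>0$. It is found in $O(\nnz(M_k))$ steps by repeatedly splitting at the median~\cite{BFPRT}.
\end{proof}

\subsection{Extension to arbitrary fractional solutions}\label{sec:general}

We now scale $\hat x$ by $1+\epsilon$. This creates a slack of $\epsilon a_k$ in row $k$, which we take as the unit of that row.

\begin{algorithm}[H]
\begin{algorithmic}[1]
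\Function{Round}{$\hat x,A,a,\epsilon$}
\State Set $y=(1+\epsilon)\hat x$, \ $f=y-\lfloor y\rfloor$, \ and $M_{ki}=A_{ki}/(\epsilon a_k)$
\State Compute $z=\textsc{Clocks}(f,M)$ on the coordinates with $f_i>0$, and set $z_i=0$ elsewhere
\State \Return $x=\lfloor y\rfloor+z$
\EndFunction
\end{algorithmic}
\caption{The ROUND algorithm}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
The output of ROUND has $x_i\le\lceil y_i\rceil$. It is feasible, since
$$
A_k\bullet x\ge A_k\bullet\lfloor y\rfloor+A_k\bullet f-\epsilon a_k=(1+\epsilon)A_k\bullet\hat x-\epsilon a_k\ge a_k .
$$
By definition, $\bE[W_i^2]=(\nu_i/\epsilon)^2$. The function $t\mapsto h(\sqrt t)$ is concave by Proposition~\ref{prop:calc}(a), so
\begin{equation}\label{eq:jensen}
\bE[h(W_i)]\le h(\nu_i/\epsilon).
\end{equation}
Theorem~\ref{thm:clocks} now gives $\bE[x_i]\le\lfloor y_i\rfloor+f_i\,h(\nu_i/\epsilon)$. The claimed bounds follow because $1\le h(u)\le1+u$. The running time follows from Proposition~\ref{prop:time}.
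\end{proof}

\section{Bounds in terms of $\nu$, $\amin$ and $\Delta_p$}\label{sec:params}

For $g>0$, set $\epsilon_g=g/\ln\alpha(g)$. Writing $\alpha$ for $\alpha(g)$, the equation $g=\alpha-1-\ln\alpha$ gives
\begin{equation}\label{eq:eps}
1+\epsilon_g=\frac{\alpha-1}{\ln\alpha},\qquad
h(g/\epsilon_g)=\frac{\alpha\ln\alpha}{\alpha-1},\qquad
(1+\epsilon_g)\,h(g/\epsilon_g)=\alpha(g).
\end{equation}

\begin{proof}[Proof of the randomized part of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:local} with $\epsilon=\epsilon_g$. Since $h$ is non-decreasing and $\nu_i\le g$, both bounds follow from \eqref{eq:eps}.
\end{proof}

If the objective is known, the largest column norm can be replaced by an average.

\begin{corollary}
Suppose that $C\bullet\hat x>0$, and let $g^2\ge\sum_iC_i\hat x_i\nu_i^2/(C\bullet\hat x)$ with $g>0$. Then \textup{ROUND} with $\epsilon=\epsilon_g$ has $\bE[C\bullet x]\le\alpha(g)\,C\bullet\hat x$.
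\end{corollary}

\begin{proof}
By concavity of $t\mapsto h(\sqrt t)$, we have $\sum_iC_i\hat x_i\,h(\nu_i/\epsilon)\le h(g/\epsilon)\,C\bullet\hat x$. Now use Theorem~\ref{thm:local} and \eqref{eq:eps}.
\end{proof}

We turn to estimates for the norm. The first is of a standard kind (see~\cite{GLSW} for general results on maxima of weighted random variables); we include the short proof.

\begin{proposition}\label{prop:profile}
Let $b_1\ge b_2\ge\dots\ge b_m\ge0$ and $\mu=\max_jb_j\ln(j+1)$. Then $\mu\le\|b\|_*\le4\mu$.
\end{proposition}

\begin{proof}
Let $W=\max_kb_k\xi_k$. For every $j$ we have
$$
\|b\|_*\ge\bE[W]\ge b_j\,\bE[\max_{k\le j}\xi_k]=b_j(1+\tfrac12+\dots+\tfrac1j)\ge b_j\ln(j+1).
$$
For the upper bound, scale so that $\mu=1$. For $t\ge2$ we have $\Pr(W>t)\le\sum_j(j+1)^{-t}\le2^{2-t}$. Thus
\[
\bE[W^2]\le4+\int_2^\infty2t\,2^{2-t}\,dt=4+\frac4{\ln2}+\frac2{(\ln2)^2}<16.\qedhere
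\]
\end{proof}

\begin{proposition}\label{prop:lp}
For every $p\ge1$ we have $\nu\le(\max\{p,\ln\Delta_p\}+1.24)/\amin$. Furthermore, $\nu\le\gamma+1.24/\amin$.
\end{proposition}

\begin{proof}
Fix a column $i$ and let $W=\max_kA_{ki}\xi_k$, so that $(\amin\nu_i)^2\le\bE[W^2]$. For $v\in(0,1]$ and $t\ge p$, we have $t(1/v-1)\ge p\ln(1/v)$, that is, $e^{-t/v}\le v^pe^{-t}$. A union bound gives $\Pr(W>t)\le\Delta_pe^{-t}$ for $t\ge p$. So for any $t_0\ge p$,
\begin{equation}\label{eq:moment}
\bE[W^2]\le t_0^2+\int_{t_0}^\infty2t\,\Delta_pe^{-t}\,dt=t_0^2+2(t_0+1)\Delta_pe^{-t_0}.
\end{equation}
For $t_0=\max\{p,\ln\Delta_p\}\ge1$, this is at most $t_0^2+2t_0+2\le(t_0+1.24)^2$. This proves the first claim, and also the second when $\Delta_1\ge e$.

If $\Delta_1<e$, take $p=t_0=1$ in \eqref{eq:moment} to get $\bE[W^2]\le1+1.5\Delta_1\le(1.24+0.48\Delta_1)^2$. By concavity, $0.48\Delta_1\le\ln(\Delta_1+1)$ in this range.
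\end{proof}

\section{Derandomization}\label{sec:derand}

We prove the last assertion of Theorem~\ref{thm:main} by restricting the clocks to a grid and fixing them one at a time.

\begin{theorem}\label{thm:det}
Given a rational solution $\hat x$ of the basic LP and $\delta\in(0,1)$, one can find a feasible $x\in\mathbb Z_{\ge0}^n$ with $C\bullet x\le(1+\delta)\alpha(\nu)\,C\bullet\hat x$, deterministically and in time polynomial in the input size and $1/\delta$.
\end{theorem}

\begin{proof}
Let $\eta=1/\lceil7/\delta\rceil$.

\emph{Choosing $\epsilon$.} If $b\ge0$ has largest entry one, then
$$
2\le\|b\|_*^2=\int_0^\infty\Bigl(1-\prod_{k:\,b_k>0}\bigl(1-e^{-\sqrt t/b_k}\bigr)\Bigr)dt .
$$
The integrand is non-increasing and at most $\min\{1,me^{-\sqrt t}\}$. A Riemann sum with step $\zeta$ up to $t=O(\log^2(m/\zeta))$ therefore has relative error $O(\zeta)$. In this way we approximate $\nu$. Both $\ln\alpha(g)$ and, by \eqref{eq:eps}, $\epsilon_g$ increase with $g$, so $1\le\epsilon_g/\epsilon_\nu\le g/\nu$ whenever $g\ge\nu$. Hence we can compute a rational $\epsilon\in[\epsilon_\nu,(1+\eta)\epsilon_\nu]$ in polynomial time. By \eqref{eq:eps},
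\begin{equation}\label{eq:approxeps}
(1+\epsilon)\,h(\nu/\epsilon)\le(1+\eta)\,\alpha(\nu).
\end{equation}
Define $y,f,M$ as in ROUND. Until the last step, we ignore the coordinates with $f_i=0$ and index the others by $[n]$. (If there are none, we return $y$.)

\emph{Discrete clocks.} Every entry of $M$ is at most $\nu/\epsilon\le\lambda$, where $\lambda=\ln\alpha(\nu)$. Since $\nu\le\sqrt2\,m/\amin$, Proposition~\ref{prop:calc}(c) shows that $\lambda$ is polynomially bounded in the input size. We may thus choose a polynomially bounded positive integer $L$ with $me^{-L/\lambda}\le\eta f_{\min}$, where $f_{\min}=\min_if_i$. Then $\Pr(W_i\ge L)\le\eta f_i$. Put
$$
\tilde\tau_i=\min\{L,\ \eta\lfloor\tau_i/\eta\rfloor\}.
$$
These clocks take polynomially many values. Since $\tilde\tau_j\le\tau_j$ and $Y_j(v)$ is non-decreasing in the clock, they satisfy the hypothesis of Lemma~\ref{lem:est}(b). From now on $\Psi$ is evaluated with the clocks $\tilde\tau$.

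We apply Lemma~\ref{lem:est}(c) separately in the cases $\tau_i=0$, $0<\tau_i<L$ and $\tau_i\ge L$. Using \eqref{eq:density}, and the bound $(1-F_i(L))e^{Lf_i}\le1$ that follows from \eqref{eq:tilt}, we obtain
\begin{align}
\bE[\Psi_i^\emptyset(\tilde\tau_i)]
&\le f_i+\int_0^LF_i'(u)\,e^{uf_i}\Pr(W_i+\eta\ge u)\,du+\Pr(W_i\ge L)\nonumber\\
&\le f_i\,\bE[h(W_i+\eta)]+\eta f_i\ \le\ f_i\bigl(h(\nu/\epsilon)+2\eta\bigr).\label{eq:start}
\end{align}
The last step uses $h'\le1$ and \eqref{eq:jensen}.

\emph{Fixing the clocks.} Once $\tilde\tau_1,\dots,\tilde\tau_t$ are fixed, let
$$
G_t=\sum_{i\le t}C_i\,\Psi_i^{[t]}(\tilde\tau_i)+\sum_{i>t}C_i\sum_u\Pr(\tilde\tau_i=u)\,\Psi_i^{[t]}(u).
$$
If $\tilde\tau_{t+1}$ is drawn at random, then $\bE[G_{t+1}]\le G_t$. Indeed, the term with $i=t+1$ is unchanged in expectation, and Lemma~\ref{lem:est}(b) covers the other terms. So some grid value for $\tilde\tau_{t+1}$ gives $G_{t+1}\le G_t$.

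At a grid point $u>0$, each $\ln\Phi^J_{ik}(u)$ is an explicit rational number of polynomial size. The map $w\mapsto(1-e^w)_+$ is $1$-Lipschitz, and the probabilities $\Pr(\tilde\tau_i=u)$ are given explicitly by $F_i$. So in polynomial time we can evaluate the coefficient of each $C_i$ in $G_{t+1}$ within $\eta f_{\min}/(2n)$, and hence $G_{t+1}$ within $\eta\,(C\bullet f)/(2n)$. We pick the grid value with the smallest estimate, which ensures that $G_{t+1}\le G_t+\eta\,(C\bullet f)/n$.

Finally we run CLOCKS with the chosen values. By Lemma~\ref{lem:est}(a) and \eqref{eq:start},
$$
C\bullet z\le G_n\le G_0+\eta\,C\bullet f\le\bigl(h(\nu/\epsilon)+3\eta\bigr)\,C\bullet f .
$$
The vector $x=\lfloor y\rfloor+z$ is feasible. By \eqref{eq:approxeps}, its cost is at most $(1+3\eta)(1+\eta)\alpha(\nu)\,C\bullet\hat x$, and $(1+3\eta)(1+\eta)\le1+\delta$.
\end{proof}

An optimal solution of the basic LP has $C\bullet\hat x\le\OPT$, so this completes the proof of Theorem~\ref{thm:main}.

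\section{Lower bounds}\label{sec:lower}

The hardness results of~\cite{CHS} use set cover as a black box. To reach $\alpha(g)$, we instead follow Feige's reduction~\cite{feige}, with gadgets of constant size as in Trevisan~\cite{trevisan}, and design the partition system for a large demand $B$. Barman, Fawzi, Ghoshal \& G\"urp{\i}nar~\cite{BFGG} adapted Feige's gadget to maximum multi-coverage, where the threshold is a truncated Poisson mean. Here the threshold comes from a Poisson large deviation.

\begin{lemma}\label{lem:gadget}
Let $\beta>1$ and $g'>\phi(\beta)$. There are integers $q\ge2$ and $B_0$ such that the following holds for every integer $B\ge B_0$ and every non-empty finite set $\Sigma$. Let $\Omega$ consist of $\lfloor e^{g'B}\ln(q|\Sigma|+1)\rfloor$ independent uniform elements of $[q]^\Sigma$. Then, with probability at least $1/2$:
\begin{enumerate}
\item[(P)] For every $c\in[q]^\Sigma$ and $w\in\mathbb Z_{\ge0}^\Sigma$ with $\sum_\sigma w_\sigma\le\beta qB$, some $\omega\in\Omega$ has $\sum_\sigma w_\sigma[[\omega_\sigma=c_\sigma]]<B$.
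\end{enumerate}
\end{lemma}

\begin{proof}
Let $N=\lfloor\beta qB\rfloor$, and fix $c$ and $w$. Since $w$ has at most $N$ non-zero entries, for uniform $\omega$ the sum in (P) is distributed as $\sum_{j=1}^Nw'_jX_j$. Here the $X_j$ are independent Bernoulli$(1/q)$ variables, $w'_j\ge0$, and $\sum_jw'_j\le N$. Conditional on $\sum_jX_j=B-1$, this sum has mean at most $B-1$. By Markov's inequality, it is then less than $B$ with probability at least $1/B$. So a single $\omega$ works with probability at least
$$
P=\frac1B\binom N{B-1}q^{-(B-1)}(1-1/q)^{N-B+1}.
$$
For fixed $q$ and $B\to\infty$, Stirling's formula gives $P=e^{-(I_q+o(1))B}$, where
$$
I_q=-\ln\beta+(\beta q-1)\ln\Bigl(1+\frac{\beta-1}{\beta(q-1)}\Bigr).
$$
As $q\to\infty$ we have $I_q\to\phi(\beta)$. Fix $q$ with $I_q<g'$.

The condition in (P) depends only on the multiset containing $w_\sigma$ copies of each pair $(\sigma,c_\sigma)$. There are at most $(q|\Sigma|+1)^N$ such multisets. So (P) fails with probability at most
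$$
\exp\Bigl(\bigl(N-\tfrac12e^{g'B}P\bigr)\ln(q|\Sigma|+1)\Bigr).
$$
Since $e^{g'B}P$ grows exponentially in $B$, this is at most $1/2$ for all large $B$, uniformly in $\Sigma$.
\end{proof}

\subsection{Hardness of approximation}

We use the regular form of label cover that results from applying Raz's parallel repetition theorem to Feige's clause--variable game for 3SAT-5.

\begin{theorem}[\cite{feige,raz}]\label{thm:lc}
There is a constant $c_0\in(0,1)$ such that the following problem is NP-hard for every fixed integer $r\ge1$. The input is a simple bipartite graph with sides $U$ and $V$, in which all degrees are $3^r$ on $U$ and $5^r$ on $V$, together with a surjection $\pi_{uv}:[7^r]\to[2^r]$ for each edge $uv$. A labeling $\ell$ satisfies the edge $uv$ if $\pi_{uv}(\ell(u))=\ell(v)$. One must distinguish instances where some labeling satisfies all edges from instances where every labeling satisfies at most a $c_0^r$ fraction of them.
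\end{theorem}

\begin{theorem}\label{thm:hard}
Let $g>0$ and $1\le\rho<\alpha(g)$. For every sufficiently large integer $B$, it is NP-hard to approximate CIP within a factor $\rho$ on instances with $A_{ki}\in\{0,1\}$, unit costs, all $a_k=B$, and $\gamma+1.24/B\le g$. In particular, these instances have $\nu\le g$ and $\gamma\le g$.
\end{theorem}

\begin{proof}
Choose $\beta\in(\rho,\alpha(g))$ and $g'\in(\phi(\beta),g)$, and take $q$ from Lemma~\ref{lem:gadget}. Let $B$ be large, and set $r=\lceil\sqrt B\rceil$ and $\Sigma=[2^r]$. Fix a set $\Omega$ as in the lemma that satisfies (P). All of these are constants.

Given an instance of Theorem~\ref{thm:lc}, create a variable $x_{u,\ell}$ of unit cost for each $u\in U$ and $\ell\in[7^r]$. Call $(v,u_1,\dots,u_q)$ a \emph{star} if $v\in V$ and the $u_j$ are neighbors of $v$, not necessarily distinct. For each star and each $\omega\in\Omega$, impose
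\begin{equation}\label{eq:row}
\sum_{j=1}^q\sum_{\ell}\,[[\,\omega_{\pi_{u_jv}(\ell)}=j\,]]\;x_{u_j,\ell}\ge B .
\end{equation}
Even if a vertex $u$ is repeated in the star, $x_{u,\ell}$ is counted only for $j=\omega_{\pi_{uv}(\ell)}$. So all coefficients are $0$ or $1$. Each variable occurs in at most $3^r5^{rq}|\Omega|=e^{g'B+O(\sqrt B)}$ rows. Thus $\gamma+1.24/B\le g$ for large $B$, and $\nu\le g$ by Proposition~\ref{prop:lp}.

Suppose that a labeling $\ell$ satisfies all edges. Set $x_{u,\ell(u)}=B$ for each $u$, and set all other variables to zero. The term with $j=\omega_{\ell(v)}$ then satisfies \eqref{eq:row}. Hence $\OPT\le B|U|$.

Conversely, suppose that $x$ is a feasible integral solution of cost at most $\rho B|U|$. Write $|x_u|=\sum_\ell x_{u,\ell}$ and $L_u=\{\ell:x_{u,\ell}>0\}$, so that $|L_u|\le|x_u|$. Call a star \emph{light} if $\sum_j|x_{u_j}|\le\beta qB$. In a uniformly random star each $u_j$ is uniform on $U$. By Markov's inequality, the star is light with probability at least $1-\rho/\beta$.

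In a light star, the sets $T_j=\pi_{u_jv}(L_{u_j})$ cannot be pairwise disjoint. If they were, we could set $c_\sigma=j$ and $w_\sigma=\sum_{\ell:\,\pi_{u_jv}(\ell)=\sigma}x_{u_j,\ell}$ for $\sigma\in T_j$, and $c_\sigma=1$, $w_\sigma=0$ for all other $\sigma$. The left side of \eqref{eq:row} would equal $\sum_\sigma w_\sigma[[\omega_\sigma=c_\sigma]]$, and (P) would give a violated row. By symmetry, a random star is therefore light and has $T_1\cap T_2\ne\emptyset$ with probability at least $(1-\rho/\beta)/q^2$.

Now give each $u\in U$ a uniform label from $L_u$. Independently, let each $v\in V$ pick a uniform neighbor $u'$ and a fresh uniform $\ell'\in L_{u'}$, and give $v$ the label $\pi_{u'v}(\ell')$. If a list is empty, use any label. For a uniform edge $uv$, the triple $(v,u,u')$ is distributed as $(v,u_1,u_2)$ in a random star. All lists in a light star have size at most $\beta qB$. So the expected fraction of satisfied edges is at least
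$$
\frac{1-\rho/\beta}{q^2(\beta qB)^2},
$$
which exceeds $c_0^r$ for large $B$. Thus the second kind of instance in Theorem~\ref{thm:lc} yields $\OPT>\rho B|U|$.
\end{proof}

\subsection{Integrality gaps}

The same gadget determines the whole trade-off between cost and multiplicity. As in~\cite{CHS}, we use a free variable of bounded multiplicity to absorb part of the demand.

\begin{proposition}\label{prop:gap}
Let $g>0$, $0<\epsilon\le\epsilon_g$ and $\rho<(1+\epsilon)h(g/\epsilon)$. There is an instance with $\nu,\gamma\le g$, multiplicity bounds $d$, and a fractional solution $\hat x\le d$, such that every integral solution that $\epsilon$-respects $d$ costs more than $\rho\,C\bullet\hat x$. For $\epsilon=\epsilon_g$ no multiplicity bounds are needed. Hence the supremum of the integrality gaps of instances with $\nu\le g$ is exactly $\alpha(g)$.
\end{proposition}

\begin{proof}
Let $\lambda=g/\epsilon\ge\ln\alpha(g)$ and $\theta=g/\phi(e^\lambda)\in(0,1]$. Fix $\beta\in(1,e^\lambda)$ and $g'\in(\phi(\beta),\phi(e^\lambda))$. Apply Lemma~\ref{lem:gadget} with $B$ large and $|\Sigma|=B^4$. By Hoeffding's inequality, a uniform $\omega$ has fewer than $(1/q-1/B)|\Sigma|$ coordinates equal to $1$ with probability at most $e^{-2B^2}$. Since $|\Omega|=e^{O(B)}$, there is a choice of $\Omega$ that satisfies (P) and contains no such $\omega$.

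Take a variable $x_0$ of cost zero, and a variable $x_\sigma$ of unit cost for each $\sigma\in\Sigma$. The constraints are
$$
x_0+\sum_\sigma[[\omega_\sigma=1]]\,x_\sigma\ge B/\theta\qquad\text{for }\omega\in\Omega .
$$
(Zero columns can be discarded.) Let $D=B/\theta-B$. The only multiplicity bound is $d_0=\lfloor D/(1+\epsilon)\rfloor$. As $B\to\infty$, we have $\gamma+1.24/\amin\le\theta g'+o(1)<g$, so $\nu,\gamma\le g$.

An integral solution that $\epsilon$-respects $d_0$ has $x_0<D+1$. In each row, the sum over $\sigma$ is then an integer greater than $B-1$. By (P) with $c\equiv1$, the solution costs more than $\beta qB$.

For the fractional solution, set $\hat x_0=d_0$. The remaining demand in each row is at most
$$
B+\frac{\epsilon D}{1+\epsilon}+1=B\,\frac{1+\epsilon/\theta}{1+\epsilon}+1=B\,\frac{e^\lambda-1}{(1+\epsilon)\lambda}+1,
$$
where we used $\epsilon/\theta=(e^\lambda-1-\lambda)/\lambda$. Equal values $\hat x_\sigma$ cover this demand at a cost of $q+o(1)$ per unit. The ratio of the two costs is therefore at least $(1-o(1))\,\beta(1+\epsilon)\lambda/(e^\lambda-1)$. As $\beta\to e^\lambda$, the quantity $\beta(1+\epsilon)\lambda/(e^\lambda-1)$ tends to $(1+\epsilon)h(\lambda)$.

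If $\epsilon=\epsilon_g$, then $\theta=1$ and $d_0=0$, so $x_0$ can be deleted. The last claim follows from \eqref{eq:eps} and Theorem~\ref{thm:main}.
\end{proof}

Finally, we show that the choice of norm is forced. For a non-zero vector $b$ with $1\ge b_1\ge\dots\ge b_t\ge0$, put $b_j=0$ for $j>t$. Let $\gap(b)$ be the supremum of the integrality gaps over all instances in which every $a_k$ is $1$ and, for all $j$, the $j$th largest entry of each column is at most $b_j$.

\begin{proposition}\label{prop:norm}
We have $\max\{1,\|b\|_*/8\}\le\gap(b)\le\alpha(\|b\|_*)\le2+2\|b\|_*$.
\end{proposition}

\begin{proof}
The norm is symmetric and monotone, so these instances have $\nu\le\|b\|_*$. The upper bounds follow from Theorem~\ref{thm:main} and Proposition~\ref{prop:calc}(c).

For the lower bound we rescale a classical set cover instance (see~\cite{V01}). By Proposition~\ref{prop:profile}, some $j$ has $b_j\ln(j+1)\ge\|b\|_*/4$. Let $s$ be the integer with $2^{s-1}\le j<2^s$; then $s\ge\ln(j+1)$. Index rows and columns by the non-zero vectors of $\mathbb F_2^s$. Let $A_{ki}=b_j$ if $\langle k,i\rangle=1$ and $A_{ki}=0$ otherwise, and use unit costs. Every row and every column has $2^{s-1}\le j$ non-zero entries. So the instance is allowed, and $\hat x_i=2^{1-s}/b_j$ is a fractional solution of cost less than $2/b_j$. The support of an integral solution must span $\mathbb F_2^s$, so $\OPT\ge s$. The gap is at least $b_js/2\ge\|b\|_*/8$.
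\end{proof}

\appendix

\section{Comparison with the bounds in terms of $\gamma$}\label{app:compare}

Assume, as in~\cite{CHS}, that $\Delta_1,\amin\ge1$. By Proposition~\ref{prop:lp}, Theorem~\ref{thm:main} applies with $g=\gamma+1.24/\amin$, and this number can be computed in linear time. Since $g\le\gamma+1.24$, the ratio is $\gamma+\ln\gamma+O(1)$ for large $\gamma$, as in~\cite{cq}. The next statement recovers \eqref{eq:chs}.

\begin{proposition}
For this $g$ we have $\alpha(g)\le1+\gamma+7\ln(1+\sqrt\gamma)$ and $\dfrac{\alpha(g)-1}{\ln\alpha(g)}\le\dfrac{2\gamma}{\ln(1+\gamma)}$.
\end{proposition}

\begin{proof}
Let $\ell=\ln(1+\sqrt\gamma)$, so that $\ell\ge(\ln2)\min\{1,\gamma\}$. From $1/\amin\le\min\{1,\gamma/\ln2\}$ we get $g-\gamma\le1.8\min\{1,\gamma\}\le3\ell$. We also get $g\le4\gamma$, so $\ln(1+\sqrt g)\le2\ell$. The first claim now follows from Proposition~\ref{prop:calc}(c).

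Next, $\phi(2\gamma+3.5)=2\gamma+2.5-\ln3.5-\ln(1+4\gamma/7)\ge\gamma+1.24\ge g$. Hence $\alpha(g)-1\le2\gamma+2.5$. The function $\kappa(t)=t/\ln(1+t)=\int_0^1(1+t)^s\,ds$ is increasing and concave with $\kappa(0)=1$, so $\kappa-1$ is subadditive. Since $\kappa(2.5)<2$,
\[
\kappa(\alpha(g)-1)\le\kappa(2\gamma+2.5)\le2\kappa(\gamma)+\kappa(2.5)-2\le2\kappa(\gamma).\qedhere
\]
\end{proof}

\section{Technical estimates}\label{app:tech}

\begin{proposition}\label{prop:calc}
\leavevmode
\begin{enumerate}
\item[(a)] We have $0\le h'\le1$, and $t\mapsto h(\sqrt t)$ is concave on $[0,\infty)$.
\item[(b)] Let $f\in(0,1)$ and $F(u)=(1-e^{-uf})/(1-e^{-u})$. Then $0\le F'(u)e^{uf}\le fh'(u)$ for $u>0$.
\item[(c)] For $g\ge0$ we have $\alpha(g)\le(1+\sqrt g)^2$ and $\alpha(g)\le1+g+2\ln(1+\sqrt g)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Differentiation gives
$$
h'(u)=\frac{1-e^{-u}-ue^{-u}}{(1-e^{-u})^2},\qquad
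F'(u)\,e^{uf}=\frac{f(1-e^{-u})-(e^{uf}-1)e^{-u}}{(1-e^{-u})^2}.
$$

(a) The inequality $h'\ge0$ is equivalent to $e^u\ge1+u$, and $h'\le1$ is equivalent to $e^{-u}\ge1-u$. The partial fraction expansion of $\coth$ gives
$$
h(\sqrt t)=\frac{\sqrt t}2+\frac{\sqrt t}2\coth\frac{\sqrt t}2=\frac{\sqrt t}2+1+\sum_{j\ge1}\frac{2t}{t+4\pi^2j^2},
$$
and every term on the right is concave.

(b) Substitute $uf\le e^{uf}-1\le f(e^u-1)$ into the formula for $F'(u)e^{uf}$.

(c) We have $\phi((1+\sqrt g)^2)=g+2\sqrt g-2\ln(1+\sqrt g)\ge g$, which is the first bound. Inserting it into $\alpha(g)=1+g+\ln\alpha(g)$ gives the second.
\end{proof}

\end{document}
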